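# The Price of Verifiable Insensitivity for Additive Decision Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree ensemble is insensitive to a protected feature if changing that feature alone never turns a confident positive prediction into a confident negative one. Finding violations is NP-hard. This concerns a given model, and leaves open a natural remedy: train another model, about as small and as good, whose insensitivity is easy to prove.

We show that this remedy fails for every sound verification method, unless the polynomial hierarchy collapses, and we determine its worst-case cost. Suppose a task has an insensitive ensemble of size $N$, which distinguishes $V$ ranges of the protected feature and whose margin on the data is $K\ge2$ times the sensitivity threshold. Under an exponential hardness assumption, a certified replacement costs $N^{\Theta(\log V/\log K)}$ once this exponent exceeds a constant. For fixed $K>1$ the worst case is $N^{\Theta(\log N)}$, and for $K=1$ it is $2^{N^{\Omega(1)}}$. The lower bounds start from trees of depth two. They apply to replacements of any depth that are confidently correct on just 52% of the data. The upper bound is attained by an ensemble that never reads the protected feature.

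## 1 Introduction

Additive tree ensembles, such as those trained by XGBoost (Chen & Guestrin, 2016), are standard models for tabular data. They are often used for decisions about people, where one wants a proof that a protected feature cannot reverse the outcome. Such proofs are difficult to obtain. Even deciding whether an ensemble ever predicts a given class is NP-hard (Kantchelian et al., 2016).

Ahmad et al. (2025) formalized the requirement through $(p,F)$-sensitivity, which asks whether changing only the features in $F$ can move the predicted probability from at least $0.5+p$ to at most $0.5-p$. They proved NP-hardness for one feature and depth three, and built a pseudo-Boolean verifier. Varshney et al. (2026) extended hardness to depth one and obtained a faster MILP verifier, and Naik et al. (2026) counted sensitive regions. These works take the model as given. Ahmad et al. suggested training insensitive models as a next step.

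A user who needs a certified model is free to replace the one at hand, and this raises three questions. First, if a task has a small, confident and insensitive ensemble, does it have one whose insensitivity has a short proof? NP-hardness does not answer this. In the reduction of Ahmad et al., the insensitive instances compute a constant classifier, which is trivial to replace. Second, how does the answer depend on the confidence parameter? Third, can a powerful solver certify much smaller models than we would get by forbidding the protected feature altogether?

The first question has a negative answer. We construct tasks on which a depth-two ensemble of size $N$ gives the correct label probability above $0.99$ at every data point. Nowhere in the input space can the protected feature move its prediction from $0.51$ to $0.49$. Yet every ensemble certified at some level $p'$ either gives the correct label probability at least $0.5+p'$ on less than 52% of the data, or has length $N^{\Omega(\log N)}$ together with its certificate. Our contributions are as follows.

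1. We prove lower bounds on certified models that hold for every sound verifier and every training method (Theorem 1 and Corollary 1).
2. We show that certified replacements of polynomial length always exist if and only if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Corollary 2).
3. We prove, with no assumption, that the same size blow-up separates insensitivity on the data from insensitivity everywhere (Corollary 3).
4. We remove the protected feature at a matching cost (Theorem 2). So for $K\ge2$, no verifier improves on removal in the worst case, beyond a constant factor in the exponent.

The idea of the lower bound is to store a proof in the unprotected features. It shows that *either this input has no sensitive pair, or a formula $\varphi$ is satisfiable*. A depth-two ensemble can check the proof, and is insensitive when $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, we can forge an input that looks like a positive example under one protected value and like a negative example under another. Every small, confident ensemble is then sensitive. A certificate for any such ensemble therefore refutes $\varphi$.

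**Other related work.** Verifiable learning restricts training so that local robustness becomes tractable (Calzavara et al., 2023; 2025; 2026). For neural networks there are limits on particular certification methods (Mirman et al., 2022) and hardness results for finding robust parameters (Marro & Lombardi, 2023). Our bounds concern the existence of a certified model, whatever the method. Hou & Zhang (2024) study the statistical cost of ignoring a protected attribute. In our tasks the unprotected features determine the label, so the cost lies entirely in representation and proof.

Our construction adapts several known ideas. Proving a disjunction with a trapdoor statement is due to Feige et al. (1999), and Ilango (2025) uses a false but hard-to-refute statement as the trapdoor. Secret-shared computation and simulation by shallow maps come from leakage-resilient circuits (Ishai et al., 2003; Faust et al., 2010), which Ishai et al. (2016) connect to locally checkable proofs. We give a direct construction that is secure against polynomial threshold tests and uses no cryptographic assumption. Passing from degree to size by a gadget follows Krause & Pudlák (1997). Sums of Chebyshev polynomials, used in our upper bound, appear in Klivans & Servedio (2004) and Alman et al. (2016).

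## 2 Preliminaries

**Tree ensembles.** An input is a pair $(x,v)\in\mathbb R^M\times\mathbb R$, where $v$ is the protected feature. A decision tree has guards of the form "feature $<$ constant" and real leaf values. An ensemble $c$ is a sum of trees, and $|c|$ is its total number of leaves. It predicts the positive class with probability $1/(1+e^{-c(x,v)})$. Its thresholds on $v$ divide the line into intervals, called *levels*. It is *blind* if it has no guard on $v$.

**Sensitivity.** For $\delta>0$, an ensemble $c$ is *$\delta$-insensitive at $x$* if there are no $v,v'$ with
$$c(x,v)\ge\delta\quad\text{and}\quad c(x,v')\le-\delta .$$
It is *$\delta$-insensitive* if this holds at every $x$. For $\delta=\ln\frac{0.5+p}{0.5-p}$, this is exactly the negation of $(p,\{v\})$-sensitivity.

**Threshold tests and local maps.** A *test of degree $d$* accepts a bit string $r$ when $q(r)\ge0$, where $q$ is a real polynomial of degree at most $d$. Its *advantage* on two distributions is the absolute difference of its acceptance probabilities. A map is *$k$-local* if each output coordinate depends on at most $k$ input bits. A random $k$-local map is drawn from a distribution over such maps, independently of its input. We recall the proof of the following fact in Appendix A.1.

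**Lemma 1** (Aspnes et al., 1994)**.** *A test of degree $d$ has advantage at most $(d+1)/\sqrt\ell$ on the uniform distributions over even-weight and odd-weight strings in $\{0,1\}^\ell$.*

**Complexity assumptions.** Let $U(n)$ be the least size of a nondeterministic circuit accepting exactly the $n$-bit encodings of unsatisfiable 3CNF formulas. Encodings may be padded. The function $U$ is polynomially bounded if and only if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which would collapse the polynomial hierarchy (Yap, 1983). For quantitative bounds we use a weak non-uniform form of the nondeterministic exponential time hypothesis (cf. Carmosino et al., 2016):

> **(E)** There is $\eta\in(0,1)$ such that $U(n)\ge2^{n^\eta}$ for infinitely many $n$.

## 3 The Verifiable Training Problem: Modeling and Hardness

Multiplying all leaves by a small positive number makes any ensemble $\delta$-insensitive without changing its labels. A meaningful replacement must therefore actually reach the confidence level at which it is certified.

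**Definition 3.1.** A *task* is a distribution of triples $(x,v,y)$, with label $y$ uniform in $\{-1,+1\}$. The *confident accuracy* of $c$ at level $\Delta$ is
$$\operatorname{acc}_\Delta(c)=\Pr[y\,c(x,v)\ge\Delta].$$

The constant ensemble $\Delta$ achieves $1/2$.

**Definition 3.2.** A *verifier* is a polynomial-time algorithm, or a polynomial-size circuit family, that reads a triple $(c,\delta,\pi)$ and accepts only if $c$ is $\delta$-insensitive. Numbers are rational and $\pi$ is an arbitrary string. An accepted triple is a *certified model*, and its *length* is its number of bits. It is *useful* for a task if $\operatorname{acc}_\delta(c)\ge0.52$.

This covers every sound SMT, MILP or pseudo-Boolean procedure, since $\pi$ can be its execution trace. It also covers any training algorithm whose output is always insensitive, since $\pi$ can contain the training data and the training run.

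For an integer $V$ and a ratio $K\ge1$, define
$$
t(V,K)=
\begin{cases}
\lfloor V/200000\rfloor & \text{if }K\le1+1/V^2,\\[4pt]
\left\lfloor\dfrac{\ln V}{240\ln\max(K,2)}\right\rfloor & \text{otherwise.}
\end{cases}
$$
Call $(n,V,\Delta,\delta)$ *admissible* if $V$ is even, $V_0\le V\le n$, and $\Delta\ge\delta>0$ are rationals of at most $n$ bits with $K=\Delta/\delta\le V$. Here $V_0\ge200000$ is a sufficiently large absolute constant. We write $t=t(V,K)$.

**Theorem 1.** *There is an absolute constant $C_0$, and for every verifier a constant $C$, with the following property. For all admissible parameters there are a task and a depth-two ensemble $c$, with at most $V$ levels and description length at most $n^{C_0}$, such that:*

1. *$c$ is $\delta$-insensitive and $\operatorname{acc}_\Delta(c)=1$;*
2. *every useful certified model $(c',\delta',\pi)$ has $|c'|>n^t$ or has length at least $U(n)^{1/C}-n$.*

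The replacement chooses its own threshold $\delta'$, depth and leaf values. The proof uses two ingredients. The first is a problem that is easy with the protected value and hard without it.

**Definition 3.3.** A *base task* consists of a set of at most $V$ consecutive integers, called *keys*, a sign $s(v)\in\{\pm1\}$ and an affine function $g_v:\{0,1\}^L\to\mathbb Q$ for each key, and two distributions $\mu_+,\mu_-$ on pairs of a word $u\in\{0,1\}^L$ and a key. Every $(u,v)$ in the support of $\mu_y$ must satisfy
$$s(v)=y,\qquad y\,g_v(u)\ge\Delta,\qquad y\,g_{v'}(u)>-\delta\ \text{ for all keys }v'.\tag{1}$$

**Lemma 2.** *For all admissible parameters there is a base task whose keys, signs and affine functions have description length $n^{O(1)}$, and in which every test of degree $8t$ in $u$ has advantage at most $0.008$ on the word marginals of $\mu_+$ and $\mu_-$.*

We prove this in Appendix A.2. The second ingredient, proved in Section 4, is a proof format that pairwise constraints can check and that hides which of two statements it proves. Let $\Sigma=\{0,\dots,15\}$.

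**Lemma 3.** *Given a circuit $P$ on $k$ bits, a 3CNF formula $\varphi$ and an integer $\ell\ge1$ in unary, one can construct in polynomial time a set $\Gamma$ of constraints on $z\in\Sigma^M$, each involving at most two symbols. Write $\operatorname{pub}(z)$ for the first $k$ symbols modulo $2$. Then:*

1. *If $z$ satisfies $\Gamma$, then $P(\operatorname{pub}(z))=1$ or $\varphi$ is satisfiable.*
2. *If $P(u)=1$, there is a distribution $\operatorname{Real}(u)$ on solutions $z$ with $\operatorname{pub}(z)=u$. It can be sampled in polynomial time from $P,\varphi,\ell,u$ and uniform random bits.*
3. *If $\varphi$ is satisfiable, there is a random $8$-local map $\operatorname{Sim}:\{0,1\}^k\to\Sigma^M$ with the following property. For each $u$ with $P(u)=1$ there is a random $8$-local map $G_u:\{0,1\}^\ell\to\Sigma^M$ such that $G_u(r)$ is distributed as $\operatorname{Real}(u)$ for every even-weight $r$, and as $\operatorname{Sim}(u)$ for every odd-weight $r$.*

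*Proof of Theorem 1.* Fix the base task of Lemma 2. For a pair of words $\bar u=(u^+,u^-)$ and a key $v$, put
$$h(\bar u,v)=g_v\big(u^{s(v)}\big).$$
Let $P(\bar u)=1$ if there are no keys $v,v'$ with $h(\bar u,v)\ge\delta$ and $h(\bar u,v')\le-\delta$. This predicate has a circuit of size $n^{O(1)}$. For a formula $\varphi$ of length $n$, apply Lemma 3 with $\ell=n^4$. Let $Q$ be the least power of two that is at least $2Mn$.

The task $D_\varphi$ is sampled as follows.

- Draw $y$ uniformly. Draw $(u^y,v)$ from $\mu_y$, and draw $u^{-y}$ independently from the word marginal of the *same* distribution $\mu_y$.
- Draw $z$ from $\operatorname{Real}(\bar u)$.
- Draw $a$ uniformly from $\{0,\dots,Q-1\}^M$, set $x=16a+z$, and output $(x,v,y)$.

By (1), $y\,h(\bar u,v')>-\delta$ for every key $v'$. Hence $P(\bar u)=1$, and the second step is well defined.

We define an ensemble on all real inputs. Round each $x_i$ down, clamp it to $[0,16Q-1]$, and let $z_i(x)$ be the result modulo $16$. Round and clamp $v$ to a key $\hat v$. Let $\Lambda$ be the sum of the absolute values of all coefficients of all $g_v$, so that $|h|\le\Lambda$. Set
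$$c_\varphi(x,v)=h\big(\operatorname{pub}(z(x)),\hat v\big)+\Lambda\cdot\#\{\text{constraints of }\Gamma\text{ violated by }z(x)\}.\tag{2}$$

For each key, $h$ is affine in $\bar u$. So (2) is a sum of polynomially many functions of at most two rounded features. Any function on a two-dimensional integer grid is a linear combination of products of at most two threshold indicators, with one product per grid point. Each product is a tree of depth at most two. Thus $c_\varphi$ is a depth-two ensemble with at most $V$ levels and description length at most $n^{C_0}$.

**Claim 1.** *On $D_\varphi$ we have $\operatorname{acc}_\Delta(c_\varphi)=1$, and $c_\varphi$ is $\delta$-insensitive at every data point. If $\varphi$ is unsatisfiable, it is $\delta$-insensitive everywhere.*

*Proof of claim.* At a data point no constraint is violated, $P(\bar u)=1$, and $y\,c_\varphi(x,v)=y\,g_v(u^y)\ge\Delta$. Now let $\varphi$ be unsatisfiable and let $x$ be arbitrary. If $z(x)$ violates a constraint, then $c_\varphi(x,v)\ge0$ for all $v$. Otherwise Lemma 3(1) gives $P(\operatorname{pub}(z(x)))=1$. In both cases $c_\varphi$ is $\delta$-insensitive at $x$. ∎

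**Claim 2.** *If $\varphi$ is satisfiable, then for every $\delta'>0$, every $\delta'$-insensitive ensemble $c'$ with $|c'|\le n^t$ has $\operatorname{acc}_{\delta'}(c')\le0.51$ on $D_\varphi$.*

*Proof of claim.* Each leaf of $c'$ restricts each feature to an interval. Say that the leaf *cuts* coordinate $i$ if the indicator of its interval is nonconstant on $\{16a_i,\dots,16a_i+15\}$. At most two values of $a_i$ have this effect. A fixed leaf therefore cuts more than $t$ coordinates with probability at most
$$\binom M{t+1}(2/Q)^{t+1}\le n^{-t-1}.$$
So with probability at least $1-1/n$, no leaf cuts more than $t$ coordinates. Fix such an $a$.

For every $v$, the function $z\mapsto c'(16a+z,v)$ is now a sum of functions of at most $t$ symbols. After any $8$-local map is substituted for $z$, the event
$$y\,c'(16a+z,v)\ge\delta'\tag{3}$$
becomes a test of degree $8t$.

For each label $y$, consider three experiments. In all of them $(u^y,v)$ is drawn from $\mu_y$.

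| Probability of (3) | Source of $u^{-y}$ | Source of $z$ |
|---|---|---|
| $p_y$ | $\mu_y$ | $\operatorname{Real}(\bar u)$ |
| $p'_y$ | $\mu_y$ | $\operatorname{Sim}(\bar u)$ |
| $p''_y$ | $\mu_{-y}$ | $\operatorname{Sim}(\bar u)$ |

The confident accuracy conditional on $a$ is $(p_++p_-)/2$.

To compare the first two experiments, fix $\bar u$ and $v$ and substitute $z=G_{\bar u}(r)$. For each outcome of the random map, (3) is a test of degree $8t$ in $r$. Applying Lemma 1 and averaging gives
$$|p_y-p'_y|\le(8t+1)/n^2\le9/n.$$

To compare the last two, fix $(u^y,v)$ and the outcome of $\operatorname{Sim}$. Then (3) is a test of degree $8t$ in $u^{-y}$. Lemma 2 gives $|p'_y-p''_y|\le0.008$.

Finally, the third experiments for the two labels can be run together. Draw $(u^+,v^+)$ from $\mu_+$ and $(u^-,v^-)$ from $\mu_-$ independently, and set $x=16a+\operatorname{Sim}(\bar u)$. Then
$$p''_+=\Pr[c'(x,v^+)\ge\delta'],\qquad p''_-=\Pr[c'(x,v^-)\le-\delta'].$$
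These events are disjoint because $c'$ is $\delta'$-insensitive. Hence $p''_++p''_-\le1$. Including the exceptional choices of $a$, we obtain
$$\operatorname{acc}_{\delta'}(c')\le\tfrac12+0.008+10/n\le0.51.\qquad∎$$

We now turn certificates into refutations. Let $T\ge0$ be an integer. Suppose that for every unsatisfiable $\varphi$ of length $n$, the task $D_\varphi$ has a useful certified model with at most $n^t$ leaves and length at most $T$.

Consider the following nondeterministic procedure on input $\varphi$. It guesses a triple $(c',\delta',\pi)$ of length at most $T$ over the features of $D_\varphi$. It checks that the verifier accepts and that $|c'|\le n^t$. It then accepts if the empirical confident accuracy at level $\delta'$, on $J$ samples from $D_\varphi$, is at least $0.515$.

Each sample is computed in polynomial time from $\varphi$, a triple $(y,\bar u,v)$ and a string of uniform bits. The distribution of the last two does not depend on $\varphi$. There are at most $2^{n+T+1}$ pairs of a formula and a guess. By Hoeffding's inequality and a union bound, for some $J=O(n+T)$, one fixed choice of the randomness makes the estimation error less than $0.005$ for every pair. Hardwire this choice.

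The resulting circuit has size at most $(T+n)^C$, where $C$ depends only on the verifier. It accepts every unsatisfiable formula by our supposition. It rejects every satisfiable formula by soundness and Claim 2. Hence $U(n)\le(T+n)^C$.

Take $T$ to be the largest integer below $U(n)^{1/C}-n$. If $T<0$, part 2 is trivial and any unsatisfiable $\varphi$ will do. Otherwise the supposition fails for some unsatisfiable $\varphi$. Then $D_\varphi$ and $c_\varphi$ satisfy part 2, and Claim 1 gives part 1. □

We record three consequences. Write $N=n^{C_0}$ for the bound on the description length of $c$.

**Corollary 1.** *Assume (E) and fix any verifier. For infinitely many $n$, the tasks of Theorem 1 force every useful certified model to have length at least $\min(n^t,2^{n^{\eta/2}})$. In particular, the required length can be:*

- *$N^{\Omega(\log V/\log K)}$, for admissible parameters with $K\ge2$ and $V\ge K^{240}$;*
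- *$N^{\Omega(\log N)}$, for every fixed $K$;*
- *$N^{\Omega(1/\sqrt\gamma)}$, for $K=1+\gamma$ with $n^{-\eta/2}\le\gamma\le(V_0+2)^{-2}$;*
- *$2^{N^{\Omega(1)}}$, for $K=1$.*

*Proof.* Length is at least the number of leaves, and $U(n)^{1/C}-n\ge2^{n^{\eta/2}}$ infinitely often. For the second and fourth items take $V\in\{n-1,n\}$. For the third take the largest even $V\le\gamma^{-1/2}$. □

**Corollary 2.** *Fix rationals $\Delta\ge\delta>0$. The following are equivalent.*

1. *There are a verifier and a polynomial $q$ such that every task with a $\delta$-insensitive ensemble $c$ of description length at most $N$ and $\operatorname{acc}_\Delta(c)=1$ has a useful certified model of length at most $q(N)$.*
2. *$\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* Insensitivity is in coNP, so under statement 2 the ensemble $c$ itself has a short certificate. Conversely, assume statement 1 and apply Theorem 1 with $V\in\{n-1,n\}$. Since $t\to\infty$, we have $n^t>q(n^{C_0})$ for all large $n$. Thus $U(n)^{1/C}-n\le q(n^{C_0})$, and $U$ is polynomially bounded. □

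Some complexity assumption is therefore necessary. None is needed to separate insensitivity on the data from insensitivity everywhere.

**Corollary 3.** *For all admissible parameters there are a task and a depth-two ensemble $c$, with at most $V$ levels and description length at most $N$, such that $\operatorname{acc}_\Delta(c)=1$ and $c$ is $\delta$-insensitive at every data point. Yet for every $\delta'>0$, every $\delta'$-insensitive ensemble $c'$ with $\operatorname{acc}_{\delta'}(c')>0.51$ has more than $n^t$ leaves.*

*Proof.* Apply Claims 1 and 2 to a satisfiable $\varphi$. □

Depth two is the least possible in these results. If $c$ is $\delta$-insensitive at $x$ and $y\,c(x,v)\ge\delta$, then
$$y\big(\max_{v'}c(x,v')+\min_{v'}c(x,v')\big)>0.$$
At depth one, $c(x,v)=f(x)+g(v)$, and the sum in parentheses is $2f(x)$ plus a constant. Rescaling gives a confident blind ensemble of linear size. The same holds at any depth when there are only two levels $v_1,v_2$, since the sum is then $c(x,v_1)+c(x,v_2)$.

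## 4 Encoding the Hidden Proof

This section proves Lemma 3. All arithmetic on bits is over $\mathbb F_2$.

**Encoding the statement.** Write $P$ and $\varphi$ as circuits of binary AND gates and NOT gates. The bits of $u$ are public. The vector $w$ of secret variables contains a flag $b$, a word $u'$, an assignment $\theta$ to the variables of $\varphi$, and the gate values of $P(u')$ and $\varphi(\theta)$. Let $o_P$ and $o_\varphi$ be the two outputs. We impose the gate equations, together with
$$u'_i=b\,u_i,\qquad b(1+o_P)=0,\qquad(1+b)(1+o_\varphi)=0.\tag{4}$$
All equations have degree at most two. A solution with $b=1$ has $P(u)=1$, and a solution with $b=0$ satisfies $\varphi$.

If $P(u)=1$, let $w^R$ be the solution with $b=1$ and $\theta=0$. If $\varphi$ has a satisfying assignment $\theta^*$, let $w^S$ be the solution with $b=0$, $u'=0$ and $\theta=\theta^*$. The *same* vector $w^S$ is a solution for every $u$.

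**Encoding the variables.** Replace each secret variable $w_i$ by a sum of $\ell$ shares, $w_{i,1}+\dots+w_{i,\ell}$. After expansion, each equation reads
$$m_1+\dots+m_H=0,\tag{5}$$
where $H=O(\ell^2)$ and each $m_j$ is a product of at most two bits, each a share or a public bit.

**Encoding the equations.** Checking (5) through its partial sums would reveal sums of shares. We use a table instead. For each equation, introduce bits $A_{i,j}$ for $0\le i\le4H$, $1\le j\le H$, and bits $B_{i,j}$ for $1\le i\le4H$, $1\le j<H$. Put $B_{i,0}=B_{i,H}=0$. The table is *valid* if it passes the checks
$$A_{0,j}=m_j,\qquad A_{i,j}=A_{i-1,j}+B_{i,j-1}+B_{i,j}\ \ (i\ge1),\qquad A_{4H,j}=0.\tag{6}$$
Summing over $j$ shows that all rows of $A$ have the same parity. A valid table therefore implies (5). The converse holds in a strong form.

**Claim 3.** *Suppose each $m_j$ is a function of at most two bits of a string $r$, and (5) holds for every $r$. Then there is a random $2$-local map whose value at each $r$ is a uniformly random valid table for $m_1(r),\dots,m_H(r)$.*

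*Proof of claim.* Write each $m_j$ as a multilinear polynomial in $r$. At most $4H$ monomials occur in total. List the distinct ones as $\chi_1,\chi_2,\dots$, and write $m_j=\sum_i\lambda_{i,j}\chi_i$. For unused indices up to $4H$, set $\chi_i=0$ and $\lambda_{i,j}=0$. Multilinear representations are unique, so (5) gives $\sum_j\lambda_{i,j}=0$ for every $i$. Define
$$A_{i,j}(r)=\sum_{i'>i}\lambda_{i',j}\,\chi_{i'}(r),\qquad B_{i,j}(r)=\chi_i(r)\sum_{j'\le j}\lambda_{i,j'}.$$
These formulas give $B_{i,0}=B_{i,H}=0$, $A_{0,j}=m_j$ and $A_{4H,j}=0$. Also,
$$A_{i,j}+A_{i-1,j}=\lambda_{i,j}\chi_i=B_{i,j-1}+B_{i,j},$$
so the table is valid. Each $A_{i,j}$ depends only on bits on which $m_j$ depends. Each $B_{i,j}$ depends only on the bits of one monomial. Hence the map is $2$-local.

For each $r$, the valid tables form a coset of one fixed linear space, namely the space of valid tables for $m_1=\dots=m_H=0$. Add a uniform element of this space, chosen independently of $r$. This preserves locality and makes the table uniform. ∎

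**Encoding the checks.** Give every public bit, share and table entry its own symbol, read modulo $2$, with the public bits first. Each check in (6) involves at most four bits. Give it one more symbol, whose binary digits list those bits, padded with zeros. The set $\Gamma$ requires that each check symbol list values that pass its check, and that each listed bit agree with the corresponding bit symbol. Every constraint involves at most two symbols.

*Proof of Lemma 3.* The construction takes polynomial time. A solution of $\Gamma$ passes all checks (6). Its summed shares therefore satisfy (4) and the gate equations, which proves part 1.

For a solution $(u,w)$ of these equations, define a distribution $\operatorname{Enc}(u,w)$ as follows. Choose uniform shares of $w$, choose a uniform valid table for each equation independently, and fill in the check symbols. Valid tables exist by Claim 3 applied to constant functions, and Gaussian elimination samples them. Taking $\operatorname{Real}(u)=\operatorname{Enc}(u,w^R)$ proves part 2.

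For part 3, consider any $1$-local map from a string $r$ to the public bits and shares, all of whose values satisfy the equations (5). Each $m_j$ then depends on at most two bits of $r$. Claim 3 supplies uniform valid tables $2$-locally, and each check symbol depends on at most eight bits of $r$. So the map extends to a random $8$-local map into $\Sigma^M$. We use this extension twice.

First, choose uniform shares of $w^S$ once, and let the input string be the public bits $u$. Since $w^S$ is a solution for every $u$, the extension applies. It gives a map $\operatorname{Sim}$ with $\operatorname{Sim}(u)$ distributed as $\operatorname{Enc}(u,w^S)$.

Second, fix $u$ with $P(u)=1$ and choose uniform shares $\rho_{i,j}$ of $w^R$. On input $r\in\{0,1\}^\ell$, use the public bits $u$ and the shares
$$w_{i,j}(r)=\rho_{i,j}+(w^R_i+w^S_i)\,r_j .$$
For each fixed $r$, these are uniform shares of $w^R$ if $r$ has even weight, and of $w^S$ if $r$ has odd weight. Both are solutions, so the extension applies and gives $G_u$. □

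## 5 Removing the Protected Feature

A blind ensemble is insensitive at every threshold, and can be certified by reading its guards. We now build one from a given ensemble, without calling a solver.

**Theorem 2.** *Let $c$ have $N$ leaves, depth $k$ and $V$ levels. Let $K=\Delta/\delta>1$, and let $d$ be the least odd integer with*
$$d\ge\frac{\ln(2V)}{\operatorname{arccosh}K}.$$
*There is an explicit blind ensemble $\bar c$, of depth at most $kd$ and with at most $V(N+1)^d(kd+1)$ leaves, with the following property. Whenever $c$ is $\delta$-insensitive at $x$ and $y\,c(x,v)\ge\Delta$, we have $y\,\bar c(x)\ge\Delta$.*

*Proof.* The Chebyshev polynomial $T_d$ is odd, is at least $-1$ on $[-1,\infty)$, and is increasing on $[1,\infty)$. Moreover, $T_d(K)=\cosh(d\operatorname{arccosh}K)\ge V$. Choose a value $v_j$ in each level, and put
$$\bar c(x)=\Delta\sum_{j=1}^V T_d\big(c(x,v_j)/\delta\big).$$
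Under the hypothesis, one of the numbers $y\,c(x,v_j)/\delta$ is at least $K$, and all of them exceed $-1$. Hence $y\,\bar c(x)\ge\Delta(V-(V-1))=\Delta$.

Each summand expands into at most $(N+1)^d$ products of at most $d$ leaf indicators. Such a product is a conjunction of at most $kd$ guards on $x$, and so is a tree with at most $kd+1$ leaves. □

If $c$ is $\delta$-insensitive, then $\operatorname{acc}_\Delta(\bar c)\ge\operatorname{acc}_\Delta(c)$ on every task. Since $V,k\le N$, the size of $\bar c$ is $N^{O(d)}$. The same bound holds for bit length when $N$ is the description length of $(c,\Delta,\delta)$. We have $\operatorname{arccosh}K\ge\ln K$, and $\operatorname{arccosh}(1+\gamma)\ge\sqrt\gamma$ for $0<\gamma\le1$. In the ranges of Corollary 1, the worst-case length of a useful certified model is therefore as follows.

| Confidence ratio | Every verifier, under (E) | Removing the feature |
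|---|---|---|
| $K\ge2$, with $V$ levels | $N^{\Omega(\log V/\log K)}$ | $N^{O(\log V/\log K)}$ |
| fixed $K>1$ | $N^{\Omega(\log N)}$ | $N^{O(\log N)}$ |
| $K=1+\gamma$ | $N^{\Omega(1/\sqrt\gamma)}$ | $N^{O(\log N/\sqrt\gamma)}$ |

Theorem 2 needs insensitivity only at the data points, and this takes $V$ evaluations per point to check. Under that weaker hypothesis, Corollary 3 shows unconditionally that the exponents in the first two rows are optimal up to constant factors.

## 6 Conclusion

We have shown that retraining cannot in general avoid the hardness of sensitivity verification, even for one protected feature and a task solved by depth-two trees. For confidence ratios bounded away from one, certification and removal of the feature have the same worst-case cost, up to a constant in the exponent. A logarithmic gap in the exponent remains as the ratio tends to one.

These are worst-case bounds with large constants, and they do not predict solver performance on particular benchmarks. They also concern additive ensembles. A program that takes the maximum and minimum over all $V$ levels at prediction time lies outside this class and avoids them. It remains open to determine the cost when several features must each be protected separately, since removing them all need not preserve accuracy.

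## A Additional Proofs

### A.1 Proof of Lemma 1

We may assume $d<\ell$. Adding a small positive constant makes the test polynomial $q$ nowhere zero on the cube, without changing the test. Let $E$ be the set where its sign differs from $(-1)^{|r|}$, and put $j=\lfloor(\ell-d-1)/2\rfloor$.

Suppose $|E|<\sum_{i\le j}\binom\ell i$. Then some nonzero multilinear polynomial $f$ of degree at most $j$ vanishes on $E$. Hence $\sum_r(-1)^{|r|}q(r)f(r)^2>0$. But this sum is zero, because $qf^2$ has degree less than $\ell$.

So $|E|\ge\sum_{i\le j}\binom\ell i$. At most $d+1$ weights lie strictly between $j$ and $\ell-j$, and each has probability at most $1/\sqrt\ell$. By symmetry of the binomial distribution,
$$\Pr[E]\ge\tfrac12\big(1-(d+1)/\sqrt\ell\big).$$
The acceptance probability on even strings minus that on odd strings equals $1-2\Pr[E]$. Applying the same argument to $-q$ bounds its absolute value. □

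### A.2 Proof of Lemma 2

**The case $K>1+1/V^2$.** Put $R=\max(K,2)$ and $L=\lceil6R^2\ln V\rceil\le7R^2\ln V$. We write words in $\pm1$ notation, which is an affine change of variables. Two uniform words have inner product at least $L/R$ in absolute value with probability at most $2\exp(-L/(2R^2))\le2V^{-3}$. Hence there are words $E_1,\dots,E_V$ with
$$|\langle E_v,E_{v'}\rangle|<L/R\qquad(v\ne v').$$

Given a balanced sign map $s$ on the keys $1,\dots,V$, define
$$g_v(u)=s(v)\,\Delta\,\langle E_v,u\rangle/L.$$
Let $\mu_y$ choose a uniform key $v$ of sign $y$ and output $(E_v,v)$. Then $y\,g_v(E_v)=\Delta$, and $|g_{v'}(E_v)|<\Delta/R\le\delta$ for $v'\ne v$. So (1) holds. It remains to choose $s$.

Let $D$ be the dimension of the space of multilinear polynomials of degree at most $8t$ in $L$ variables. If $t=0$, then $D=1$. Otherwise put $d_0=\ln V/(30\ln R)$, so that $8t\le d_0\le L$. Since $(eL/d)^d$ increases for $d\le L$,
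$$D\le(eL/d_0)^{d_0}\le(600R^3)^{d_0}\le R^{13d_0}\le\sqrt V.$$
Tests from a $D$-dimensional space have VC dimension at most $D$. By the Sauer–Shelah lemma, they accept at most $(V+1)^{\sqrt V}$ different subsets of the words $E_v$.

Choose $s$ uniformly among balanced sign maps. For a fixed subset $S$ of keys, let $X$ count its positive keys. The advantage of a test accepting exactly the words indexed by $S$ is $\frac4V\big|X-\frac{|S|}2\big|$. By Hoeffding's inequality for sampling without replacement, this exceeds $\varepsilon=0.008$ with probability at most $2\exp(-\varepsilon^2V/4)$. For $V\ge V_0$, a union bound gives a sign map that works for every test.

**The case $K\le1+1/V^2$.** Put $m=\lfloor(V-1)/40\rfloor$. The keys are the integers $v$ with $|v-m^2/2|\le20m$. There are at most $V$ of them. Set $s(v)=(-1)^v$.

The distribution $\mu_y$ chooses $\xi\in\{0,1\}^{m^2}$ uniformly among the strings whose weight $|\xi|$ is a key of sign $y$. It outputs the word $u=(\xi_i\xi_j)_{i,j}$ and the key $v=|\xi|$. Both $|\xi|$ and $|\xi|^2$ are linear in $u$, so
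$$g_v(u)=s(v)\,\Delta\left(1-\frac{(|\xi|-v)^2}{1600m^2}\right)$$
defines an affine function of $u$. On the support, the factor in parentheses equals $1$ for $v=|\xi|$. For every other key it lies in $[0,1-1/V^2]$, and $1-1/V^2<1/K$. This proves (1).

A test of degree $8t$ in $u$ has degree at most $16t$ in $\xi$. By Lemma 1, its advantage on uniform even and odd strings is at most $(16t+1)/m$. By Chebyshev's inequality, the weight of a uniform string fails to be a key with probability at most $1/1600$. Within either parity class this probability is at most $1/800$. The advantage on $\mu_+$ and $\mu_-$ is therefore at most
$$\frac{16t+1}{m}+\frac1{400}\le0.0057+O(1/V),$$
which is below $0.008$ for $V\ge V_0$.

In both cases $L$ is polynomial in $V$, because $K\le V$, and each coefficient has $O(n)$ bits. This gives the required description length. □
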